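# The Speed of Margin Maximization by AdaBoost+L₁

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost+$L_1$ minimizes the exponential loss over the weak classifiers selected so far, under an $l_1$ constraint that is relaxed in every round. Xi et al. proved that its margin converges to the maximum margin $\theta^*$, but gave no rate. We determine the worst-case rate. On $m$ examples, the number of rounds needed to reach margin $\theta^*-\varepsilon$ is $\exp(c/\varepsilon)\ln m$ up to a factor polynomial in $1/\varepsilon$, where $c=\nu(1-\theta^{*2})\ln\frac{1+\theta^*}{1-\theta^*}$ and $\nu$ is the shrinkage parameter. The upper bound holds for every admissible weak learner and does not depend on the number of weak classifiers. The lower bound holds for binary classifiers and a weak learner that always maximizes the edge, as soon as $\ln m$ exceeds a fixed power of $1/\varepsilon$. Thus the worst-case margin gap after $t$ rounds is $(c+o(1))/\ln(t/\ln m)$ on large samples. We also show that the linear growth of the $l_1$ radius is what causes the exponential dependence.

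## 1 INTRODUCTION

A boosting algorithm builds a weighted vote of weak classifiers, selecting one classifier per round. The generalization error of the vote can be bounded in terms of its margins on the training data (Schapire et al., 1998), and each round costs a call to the weak learner. It is therefore natural to ask how many rounds an algorithm needs to come within $\varepsilon$ of the maximum margin $\theta^*$.

One route to a large margin is regularization. Rosset et al. (2004) showed that, for suitable losses, norm-constrained loss minimizers approach the maximum margin as the constraint is relaxed. Xi et al. (2009) quantified this for the $l_1$ norm: with the exponential loss and radius $r$, the margin is at least $\theta^*-(\ln m)/r$. Since minimizing over all weak classifiers is expensive, they proposed AdaBoost+$L_1$, which minimizes only over those already selected and enlarges the radius by a shrunken AdaBoost step in each round. Their main theorem about this algorithm (their Theorem 4) says that its margin tends to $\theta^*$. The proof waits until no new weak classifiers appear, so a bound extracted from it involves the size of the weak classifier set. We know of no earlier rate that avoids this dependence, and of no lower bound.

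Related algorithms behave in quite different ways. The algorithms of Rätsch and Warmuth (2005), Warmuth et al. (2006, 2008) and Shalev-Shwartz and Singer (2010) take $\varepsilon$ as an input and need $O(\varepsilon^{-2}\ln m)$ rounds. Suitably tuned shrinkage gives the same bound (Telgarsky, 2013). LPBoost, in contrast, can need $\Omega(m)$ rounds (Warmuth et al., 2007). Several of these methods are Frank–Wolfe algorithms with a fixed amount of smoothing, or with none (Mitsuboshi et al., 2022). In AdaBoost+$L_1$ the smoothing vanishes at a speed set by the weak learner, so neither kind of result applies to it.

In Section 3 we prove that $\varepsilon^{-O(1)}\exp(c/\varepsilon)\ln m$ rounds of the unmodified algorithm always suffice. In Section 4, the main part of the paper, we prove that $\Omega(\varepsilon\exp(c/\varepsilon)\ln m)$ rounds can be necessary, with the same constant $c$, even when every selected classifier has maximum edge. In particular, AdaBoost+$L_1$ has no iteration bound polynomial in $\ln m$ and $1/\varepsilon$. Section 5 considers other ways of increasing the radius. A rounding lemma used in the lower bound is proved in an appendix.

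## 2 PRELIMINARIES

Write $[k]=\{1,\dots,k\}$ and let $\Delta_m$ be the probability simplex in $\mathbb R^m$. An *instance* consists of examples $(x_i,y_i)$, $i\in[m]$, with $y_i\in\{-1,+1\}$, and a finite set $\mathcal H=\{h_1,\dots,h_N\}$ of $\{-1,+1\}$-valued weak classifiers that is closed under negation. The *edge* of $h$ under $\mathbf d\in\Delta_m$ is $e(h,\mathbf d)=\sum_i d_iy_ih(x_i)$. For $\boldsymbol\alpha\ge0$, let $h_{\boldsymbol\alpha}=\sum_j\alpha_jh_j$. Its loss and, when $\boldsymbol\alpha\neq\mathbf 0$, its margin are
$$\mathcal L(\boldsymbol\alpha)=\sum_{i=1}^m\exp(-y_ih_{\boldsymbol\alpha}(x_i)),\qquad \mu(\boldsymbol\alpha)=\min_i\frac{y_ih_{\boldsymbol\alpha}(x_i)}{\|\boldsymbol\alpha\|_1}.$$
By the minimax theorem,
$$\theta^*=\max_{\boldsymbol\alpha}\mu(\boldsymbol\alpha)=\min_{\mathbf d}\max_je(h_j,\mathbf d).$$
This is the value of a finite game with integer payoffs, so it is rational. We assume $0<\theta^*<1$. In particular, every weak classifier makes at least one mistake.

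Figure 1 gives the algorithm. Recall that $\operatorname{artanh}z=\frac12\ln\frac{1+z}{1-z}$.

> Fix $\nu\in(0,1]$. Start with $r_0=0$, $U_0=\emptyset$ and $\mathbf d_0$ uniform. For $t=1,2,\dots$:
>
> 1. Select $h\in\mathcal H$ whose edge $e_t=e(h,\mathbf d_{t-1})$ is at least $\theta^*$. Put $U_t=U_{t-1}\cup\{h\}$.
> 2. Put $r_t=r_{t-1}+\nu\operatorname{artanh}e_t$.
> 3. Let $\boldsymbol\alpha_t$ minimize $\mathcal L$ over all $\boldsymbol\alpha\ge0$ supported on $U_t$ with $\|\boldsymbol\alpha\|_1\le r_t$.
> 4. Put $d_t(i)=\exp(-y_ih_{\boldsymbol\alpha_t}(x_i))/\mathcal L(\boldsymbol\alpha_t)$.

Figure 1: AdaBoost+$L_1$ (Xi et al., 2009).

Since $e_1>0$, we have $\boldsymbol\alpha_t\ne\mathbf 0$ for all $t\ge1$. Throughout the paper,
$$a=\nu\operatorname{artanh}\theta^*,\qquad c=2a(1-\theta^{*2}).$$
Note that $r_t\ge at$.

We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy, and $\mathbf p$ for the uniform distribution on the examples. The relative entropy between two random signs with means $x$ and $z$ is
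$$\mathrm{kl}(x,z)=\frac{1+x}2\ln\frac{1+x}{1+z}+\frac{1-x}2\ln\frac{1-x}{1-z}=\int_x^z\frac{v-x}{1-v^2}\,dv.$$
It decreases in $x$ for $x\le z$, and the integral gives
$$\frac{(z-x)^2}{2(1-x^2)}\le\mathrm{kl}(x,z)\le\frac{(z-x)^2}{2(1-z^2)},\qquad0\le x\le z<1.\tag{1}$$

Finally, define
$$\Theta_t(\mathbf d)=\max\Big\{0,\max_{h\in U_t}e(h,\mathbf d)\Big\},\qquad\theta_t=\Theta_t(\mathbf d_t),\qquad g_t=-\frac{\ln\mathcal L(\boldsymbol\alpha_t)}{r_t}.$$
The quantity $g_t$ is essentially the smooth margin of Rudin et al. (2007).

## 3 A CONVERGENCE RATE FOR ADABOOST+L₁

Our first theorem bounds the number of rounds on every instance, whatever choices are made in step 1.

**Theorem 1.** *Let $0<\varepsilon<\theta^*$. Then AdaBoost+$L_1$ satisfies $\mu(\boldsymbol\alpha_t)\ge\theta^*-\varepsilon$ for all*
$$t>\frac{10\ln m}{c\,\varepsilon^2}\left(\frac{2\theta^*}{\varepsilon}\right)^{2+4a\theta^*}\exp(c/\varepsilon).$$

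The proof uses two lemmas, neither of which depends on the rule in step 2. The first is the familiar duality between exponential loss and entropy regularization (Warmuth et al., 2008; Shalev-Shwartz & Singer, 2010). The second adapts the relative entropy argument of Warmuth et al. (2006, 2008) to a changing radius.

**Lemma 1.** *For any radius $r_t>0$ and any $\mathbf d\in\Delta_m$,*
$$\Theta_t(\mathbf d)-\frac{H(\mathbf d)}{r_t}\ge g_t+\frac{D(\mathbf d\|\mathbf d_t)}{r_t},\tag{2}$$
*with equality at $\mathbf d=\mathbf d_t$. Hence $\mathbf d_t$ minimizes $r_t\Theta_t(\mathbf d)+D(\mathbf d\|\mathbf p)$, and $\theta_t\le g_t+(\ln m)/r_t$. Moreover, if $g_t>0$ then $\mu(\boldsymbol\alpha_t)\ge g_t$.*

*Proof.* By the definition of $\mathbf d_t$,
$$D(\mathbf d\|\mathbf d_t)=-H(\mathbf d)+\sum_j\alpha_t(j)e(h_j,\mathbf d)-r_tg_t.$$
The sum is at most $r_t\Theta_t(\mathbf d)$, which proves (2). At $\boldsymbol\alpha_t$ we have $\partial\mathcal L/\partial\alpha_j=-\mathcal L(\boldsymbol\alpha_t)e(h_j,\mathbf d_t)$. By first-order optimality, $\boldsymbol\alpha_t$ therefore maximizes $\sum_j\alpha_je(h_j,\mathbf d_t)$ over the feasible set. This maximum is $r_t\theta_t$, which gives equality at $\mathbf d_t$.

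The two consequences follow from $D(\mathbf d\|\mathbf p)=\ln m-H(\mathbf d)\ge0$. The last claim holds because $y_ih_{\boldsymbol\alpha_t}(x_i)\ge-\ln\mathcal L(\boldsymbol\alpha_t)=r_tg_t$ for all $i$, and $\|\boldsymbol\alpha_t\|_1\le r_t$. □

**Lemma 2.** *If $r_{t+1}\ge r_t>0$, then $g_{t+1}\ge g_t$. If also $\theta_{t+1}\le x\le e_{t+1}$, then*
$$g_{t+1}-g_t\ge\mathrm{kl}(x,e_{t+1})/r_t.$$

*Proof.* Since $U_t\subseteq U_{t+1}$ and $H\ge0$, Lemma 1 gives
$$g_{t+1}=\theta_{t+1}-\frac{H(\mathbf d_{t+1})}{r_{t+1}}\ge\Theta_t(\mathbf d_{t+1})-\frac{H(\mathbf d_{t+1})}{r_t}\ge g_t+\frac{D(\mathbf d_{t+1}\|\mathbf d_t)}{r_t}.$$
The classifier selected in round $t+1$ has edge $e_{t+1}$ under $\mathbf d_t$ and edge at most $x$ under $\mathbf d_{t+1}$. By the data processing inequality, $D(\mathbf d_{t+1}\|\mathbf d_t)\ge\mathrm{kl}(x,e_{t+1})$. □

A large edge makes the radius jump, and this weakens Lemma 2 in all later rounds. We account for this by measuring progress against $\ln r_t$ instead of $t$.

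*Proof. (Of Theorem 1)* Suppose $g_T<\theta^*-\varepsilon$. By Lemma 1 it suffices to show that $T$ is at most the stated bound. Put $\sigma=\varepsilon^2/(1+\varepsilon)$ and $u=\varepsilon-\sigma=\varepsilon/(1+\varepsilon)$. Let $s$ be the first round with $r_s\ge(\ln m)/\sigma$.

Every entry of $\mathbf d_{s-1}$ is at least $\exp(-2r_{s-1})/m$, and hence so is the weighted error $(1-e_s)/2$. Thus $\operatorname{artanh}e_s\le r_{s-1}+\frac12\ln m$, and
$$r_s\le2r_{s-1}+\tfrac12\ln m\le5\varepsilon^{-2}\ln m.\tag{3}$$
If $T\le s$, then $T\le r_s/a$ and we are done. Otherwise put $x_t=g_t+\sigma$ for $s\le t\le T$. This sequence is nondecreasing, and $0\le\theta_t\le x_t<\theta^*-u$.

For fixed $x\ge0$, the ratio $\mathrm{kl}(x,z)/\operatorname{artanh}z$ is nondecreasing in $z>x$. Indeed, in the variable $v=\operatorname{artanh}z$ the numerator is $\ln\cosh v-xv$ plus a constant. It is convex and nonnegative, and it vanishes at $v_0=\operatorname{artanh}x\ge0$. So both $\mathrm{kl}/(v-v_0)$ and $(v-v_0)/v$ are nonnegative and nondecreasing.

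Write $\kappa(x)=\mathrm{kl}(x,\theta^*)$. For $s\le t<T$, this monotonicity and Lemma 2 give
$$x_{t+1}-x_t\ge\frac{\kappa(x_{t+1})}{r_t}\cdot\frac{\operatorname{artanh}e_{t+1}}{\operatorname{artanh}\theta^*}=\kappa(x_{t+1})\,\frac{r_{t+1}-r_t}{ar_t}.$$
Since $\kappa$ is decreasing,
$$\frac{r_{t+1}}{r_t}\le1+\frac{a(x_{t+1}-x_t)}{\kappa(x_{t+1})}\le\frac{\kappa(x_t)}{\kappa(x_{t+1})}\left(1+\frac{a(x_{t+1}-x_t)}{\kappa(x_t)}\right)\le\frac{\kappa(x_t)}{\kappa(x_{t+1})}\exp\left(a\int_{x_t}^{x_{t+1}}\frac{dx}{\kappa(x)}\right).$$
Multiplying these inequalities,
$$aT\le r_T\le r_s\,\frac{\kappa(0)}{\kappa(\theta^*-u)}\exp\left(a\int_0^{\theta^*-u}\frac{dx}{\kappa(x)}\right).\tag{4}$$
By (1) and $u\ge\varepsilon/2$, the fraction in (4) is at most $(2\theta^*/\varepsilon)^2/(1-\theta^{*2})$. Also by (1), $1/\kappa(\theta^*-v)\le2(1-\theta^{*2})/v^2+4\theta^*/v$. Since $1/u-1/\theta^*\le1/\varepsilon$, the integral in (4) is at most
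$$\frac{2(1-\theta^{*2})}{\varepsilon}+4\theta^*\ln\frac{2\theta^*}\varepsilon.$$
Substituting these estimates and (3) into (4) gives the bound. □

For comparison, the argument of Xi et al. (2009) can be quantified as follows. If $r_t\ge(\ln m)/\varepsilon$ and $g_t<\theta^*-\varepsilon$, then $\theta_t<\theta^*$, so the next classifier is new. Hence $N+\lceil(\ln m)/(a\varepsilon)\rceil$ rounds suffice. This is useful for small $N$, but $N$ may be exponential in $m$.

## 4 A MATCHING LOWER BOUND

We now show that the factor $\exp(c/\varepsilon)\ln m$ is necessary.

**Theorem 2.** *Fix a rational $\theta^*\in(0,1)$ and $\nu\in(0,1]$. There are constants $C,\varepsilon_0>0$ with the following property. Whenever $0<\varepsilon<\varepsilon_0$ and $\ln m\ge\varepsilon^{-18}$, there is an instance with at most $m$ examples and maximum margin $\theta^*$ on which AdaBoost+$L_1$, always selecting a classifier of maximum edge, satisfies*
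$$\mu(\boldsymbol\alpha_t)<\theta^*-\varepsilon\qquad\text{for all }1\le t\le C\varepsilon\exp(c/\varepsilon)\ln m.$$
*This holds however ties are broken. It remains true if step 2 is replaced by any rule with $r_t\ge at$.*

The examples are divided into blocks, and the distribution $\mathbf d_t$ visits the blocks in order. While it is concentrated on block $n$, the selected classifiers can achieve margin at most $z_n$, where the levels $z_n$ rise slowly. Slowly rising levels also appear in the real-valued example of Warmuth et al. (2007) for LPBoost. Here they must be realized by binary classifiers, and their spacing must just overcome the entropy term in Lemma 1.

Each block has a group of classifiers of three kinds. The *fillers* have edge slightly above $\theta^*$ and use up rounds. The *carriers* encode the next level. The *trigger* is selected last, and together with the carriers it moves the distribution to the next block. The fillers of successive blocks reuse the same coordinates, which keeps $\ln m$ small.

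In this section $\varepsilon$ is sufficiently small, and implied constants depend only on $\theta^*$ and $\nu$.

**Parameters.** Fix a rational $z_0\in(0,\theta^*)$ with $\operatorname{artanh}\theta^*-\operatorname{artanh}z_0\le a/4$. Fix a positive integer $P$ such that $P(1+z_0)/2$ and $P(1+\theta^*)/2$ are integers. Put
$$\gamma=\frac{1-\theta^*}8,\quad n_0=\lceil\varepsilon^{-2}\rceil,\quad\theta'=\theta^*+\frac1{n_0},\quad\theta''=\theta^*+\frac2{n_0},\quad B=\lfloor n_0\exp(c/\varepsilon-C_1)\rfloor,$$
where the constant $C_1\ge1$ is chosen in Lemma 3. Let $M$ be the least multiple of $2Pn_0$ exceeding $\varepsilon^{-4}(n_0+B)$. Then $\ln M=O(1/\varepsilon)$, and the grid $\Gamma=\{2i/M-1:0\le i\le M\}$ contains $z_0,\theta^*,\theta'$ and $\theta''$.

For $z\in\Gamma$ and $v\in[M]$, let $s_z(v)=+1$ if $v\le M(1+z)/2$, and $s_z(v)=-1$ otherwise. This function has mean $z$. We extend it to the integers with period $M$.

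Set $z_1=z_0$. For $1\le n\le B$, let $z_{n+1}$ be the least point of $\Gamma$ that is at least
$$z_n+\frac{(1+\varepsilon)(\theta''-z_n)^2}{2a(1-\theta''^2)(n_0+n-1)}.$$
Write
$$\delta_n=z_{n+1}-z_n,\qquad\kappa_n=\mathrm{kl}(z_n,\theta''),\qquad\lambda_n=\operatorname{artanh}\theta''-\operatorname{artanh}z_n.$$

**Lemma 3.** *For a large enough constant $C_1$, the levels are well defined and $z_{B+1}<\theta^*-\varepsilon$. For all $n\le B+1$ we have $\kappa_n\ge\varepsilon^2/2$ and $0<\lambda_n\le a/2$. For $1\le n\le B$,*
$$\max\left\{\frac2M,\ \frac{(1+\varepsilon)\kappa_n}{a(n_0+n-1)}\right\}\le\delta_n\le\frac{\gamma\varepsilon}4.\tag{5}$$

*Proof.* Put $u_n=\theta''-z_n$. As long as $u_n\ge\varepsilon$, rounding to the grid changes the increment by a factor $1+O(\varepsilon^2)$. In that case
$$\delta_n=\frac{(1+O(\varepsilon))u_n^2}{c(n_0+n-1)}=O(\varepsilon^2u_n),\qquad\frac1{u_{n+1}}-\frac1{u_n}=\frac{1+O(\varepsilon)}{c(n_0+n-1)}.$$
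We have $1/u_1=O(1)$ and $\sum_{n=1}^B1/(n_0+n-1)\le c/\varepsilon-C_1+1$. Therefore $1/u_{n+1}\le1/\varepsilon-C_1/c+O(1)$, where the last constant does not depend on $C_1$. Choose $C_1$ so that this is at most $1/\varepsilon-3$. Then $u_{n+1}>\varepsilon+3\varepsilon^2>\varepsilon+2/n_0$, so the induction continues up to $z_{B+1}<\theta^*-\varepsilon$. The other claims follow from (1), the choice of $z_0$, and $0<\delta_n=O(\varepsilon^2)$. □

The increments $\delta_n$ can be exponentially small. The next lemma, proved in the appendix, reaches this precision with few binary functions. Put $\rho=\varepsilon^4/M$.

**Lemma 4** (Rounding)**.** *There are $K=O(\varepsilon^{-2})$ positive weights $\beta_1,\dots,\beta_K$, summing to one, with the following property. If $\phi:[M]\to\mathbb R$ has mean $z\in\Gamma$ and $|\phi|\le(1+\theta^*)/2$, then there are $\phi^{(1)},\dots,\phi^{(K)}:[M]\to\{-1,+1\}$, each of mean exactly $z$, such that $|\sum_j\beta_j\phi^{(j)}-\phi|\le\rho$ everywhere.*

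**The examples.** Let $k\ge\varepsilon^{-14}$ be an integer, to be fixed at the end. Put
$$k_0=4n_0k,\quad W_1=\lceil\exp(\varepsilon^{-8})\rceil,\quad W_2=\lceil\exp(\varepsilon^{-5})\rceil,\quad M_0=2(B+2)M^3W_1W_2.$$
A *point* is a tuple $(b,\omega,\omega',\xi,\zeta,\chi,\pi)$ with
$$b\in\{0,\dots,B+1\},\quad\omega,\omega',\chi\in[M],\quad\xi\in[M]^{k+3K},\quad\zeta\in[M]^{k_0},\quad\pi\in[M_0]^P.$$
We call $b$ its block. The sample contains $W$ copies of each point, all labelled $+1$, where
$$W=\begin{cases}1&\text{if }b\ge1,\\W_1&\text{if }b=0\text{ and }s_{\theta'}(\omega)=+1,\\W_1W_2&\text{if }b=0\text{ and }s_{\theta'}(\omega)=-1.\end{cases}$$
The common label is only a convenience, since the algorithm sees only the products $y_ih(x_i)$. All distributions below give equal mass to the copies of a point. We regard them as distributions on points, which does not change relative entropies. Thus $\mathbf p$ is proportional to $W$, and the edge of a classifier is its expectation.

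**The classifiers.** For $i\in[P]$, the $i$-th *final* classifier is $s_{\theta^*}(\omega'+iM/P)$. The $i$-th *floor* classifier equals $s_{z_0}(\chi+iM/P)$ if $\pi_i=1$, and $+1$ otherwise. At every point, the final classifiers average to exactly $\theta^*$, and the floor classifiers average to at least $z_0$.

For $0\le n\le B+1$, define $T_n(b)$, $A_n(b)$ and $\omega_n$ by the following table.

| | $b<n$ | $b=n$ | $b=n+1$ | $b>n+1$ |
|---|---|---|---|---|
| $T_n(b)$ | $\theta^*$ | $\theta'$ | $z_{n+1}$ | $z_{n+2}$ |
| $A_n(b)$ | $\theta^*$ | $z_n$ | $z_{n+1}$ | $z_{n+2}$ |
| $\omega_n$ | $\omega'$ | $\omega$ | $\omega$ | $\omega$ |

Since $b\le B+1$, no level beyond $z_{B+1}$ is used. Put $\tau_n=s_{T_n(b)}(\omega_n)$ and $\bar\tau_n=\tau_n-T_n(b)$. For $0\le n\le B$, put
$$\psi_{n,0}=0,\qquad\psi_{n,1}=\mathbf 1_{b=n+1}\,\bar\tau_{n+1},\qquad\psi_{n,2}=-\mathbf 1_{b>n+1}\,\bar\tau_{n+1},$$
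$$\phi_{n,i}=A_n(b)+\gamma(\psi_{n,i}-\bar\tau_n),\qquad i=0,1,2.$$
On each block, $\phi_{n,i}$ is a function of $\omega_n$ alone. It has mean $A_n(b)$ and absolute value at most $\theta^*+4\gamma=(1+\theta^*)/2$. Applying Lemma 4 on each block gives binary functions $\phi_{n,i}^{(j)}$, $j\in[K]$.

For $0\le n\le B$, *group $n$* consists of the following classifiers.

- The *trigger* $\tau_n$.
- The $3K$ *carriers* $h_{n,i,j}$. On block $n$, $h_{n,i,j}=\max\{\phi_{n,i}^{(j)},s_{\theta''}(\xi_{k+iK+j})\}$. On the other blocks, $h_{n,i,j}=\phi_{n,i}^{(j)}$.
- The *fillers*. For $n=0$ these are $s_{\theta''}(\zeta_j)$, $j\in[k_0]$. For $n\ge1$ there are $k$ fillers, and the $j$-th equals $s_{\theta''}(\xi_j)$ on block $n$ and $\tau_n$ on the other blocks.

At every point,
$$\sum_j\beta_jh_{n,i,j}\ge\phi_{n,i}-\rho.\tag{6}$$
The set $\mathcal H$ consists of the floor classifiers, the groups $0,\dots,B$, the final classifiers, and all their negations.

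**Comparison distributions.** Let $0\le n\le B+1$, $J_0\subseteq[k_0]$ and $J\subseteq[k]$, with $J=\emptyset$ if $n\in\{0,B+1\}$. Put
$$\ell_n(v)=\kappa_n-\lambda_n(s_{\theta''}(v)-z_n).$$
Then $\exp(\ell_n(v))=(1\pm z_n)/(1\pm\theta'')$ when $s_{\theta''}(v)=\pm1$. So $\exp(\ell_n)$ is a density with respect to the uniform distribution on $[M]$. It has relative entropy $\kappa_n$, and under it $s_{\theta''}$ has mean $z_n$.

Let $\mathbf q=\mathbf q(n,J_0,J)$ be the product distribution in which:

- $b=n$ and $\pi=(1,\dots,1)$;
- $\xi_{k+1},\dots,\xi_{k+3K}$ are uniform on $\{v\in[M]:s_{\theta''}(v)=-1\}$;
- $\zeta_j$ for $j\in J_0$, and $\xi_j$ for $j\in J$, have density $\exp(\ell_n)$;
- all other coordinates are uniform.

The edges under $\mathbf q$ can be read from the definitions. The following classifiers have edge in $[0,z_n]$: the floor classifiers, the triggers of groups below $n$, the carriers of groups up to $n$, the fillers of groups $1,\dots,n-1$, the fillers of group $0$ indexed by $J_0$, and the fillers of group $n$ indexed by $J$. The function $\tau_n$ has edge $\theta'$, and the final classifiers have edge $\theta^*$. Adding the contributions of the coordinates,
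$$D(\mathbf q\|\mathbf p)\le\Lambda+(|J_0|+|J|)\kappa_n,\tag{7}$$
where
$$\Lambda=\ln((B+2)W_1W_2)+P\ln M_0+3K\ln\frac2{1-\theta''}=O(\varepsilon^{-8}).$$

**Lemma 5.** *The maximum margin of the instance is $\theta^*$. If $\boldsymbol\alpha\neq\mathbf 0$ gives no weight to the final classifiers or their negations, then $\mu(\boldsymbol\alpha)<\theta^*-\varepsilon$.*

*Proof.* The average of the final classifiers has margin $\theta^*$. Under $\mathbf q(B+1,[k_0],\emptyset)$, the final classifiers and their negations have edges $\pm\theta^*$. Every other member of $\mathcal H$ has edge at most $z_{B+1}<\theta^*-\varepsilon$. Both claims follow, because $\mu(\boldsymbol\alpha)\le\sum_j\alpha_je(h_j,\mathbf q)/\|\boldsymbol\alpha\|_1$. □

**The run.** For $0\le n\le B$, say that the algorithm is in *phase $n$* after round $t$ if:

1. $U_t$ contains the floor classifiers and all of groups $0,\dots,n-1$;
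2. every member of $U_t$ is, up to sign, a floor classifier or a member of groups $0,\dots,n$;
3. $\tau_n\notin U_t$;
4. for each filler or carrier $h$ of group $n$, $-h\in U_t$ implies $h\in U_t$.

A filler or carrier of group $n$ that is not in $U_t$ is called *missing*.

**Lemma 6** (Concentration)**.** *Suppose the algorithm is in phase $n$ after round $t$, and $r_t\ge at$. Then*
$$\Pr_{\mathbf d_t}[b\ne n]=O(\varepsilon^3),\qquad e(\tau_n,\mathbf d_t)\le\theta'+O(\varepsilon^3).$$
*If no classifier is missing, then also $e(\tau_n,\mathbf d_t)\ge\theta'-O(\varepsilon^3)$.*

*Proof.* Probabilities and expectations are under $\mathbf d_t$ unless indicated. Abbreviate
$$r=r_t,\quad\kappa=\kappa_n,\quad\lambda=\lambda_n,\quad\sigma=\theta_t-z_n,\quad w_-=\Pr[b<n],\quad w_+=\Pr[b>n],\quad w=w_-+w_+.$$
Let $J_0$ index the selected fillers of group $0$. Let $J$ index the selected fillers of group $n$ if $n\ge1$, and let $J=\emptyset$ if $n=0$. Put $\mathbf q=\mathbf q(n,J_0,J)$.

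*Step 1: comparison with $\mathbf q$.* The list of edges above shows that $\Theta_t(\mathbf q)\le z_n$. By Lemma 1,
$$r\sigma\le D(\mathbf q\|\mathbf p)-D(\mathbf d_t\|\mathbf p).$$
Let $F=\sum_{j\in J_0}\ell_n(\zeta_j)+\mathbf 1_{b=n}\sum_{j\in J}\ell_n(\xi_j)$. Under $\mathbf p$, the coordinates of $\zeta$ and $\xi$ are uniform and independent given $b$. Hence $\exp(F)\,\mathbf p$ is a probability distribution. The relative entropy of $\mathbf d_t$ with respect to it is nonnegative, so $D(\mathbf d_t\|\mathbf p)\ge\mathrm E F$. Each selected filler of group $0$ has edge at most $z_n+\sigma$. Together with (7), this gives
$$r\sigma\le\Lambda+|J_0|\lambda\sigma+|J|\kappa w+\lambda\sum_{j\in J}\mathrm E\big[\mathbf 1_{b=n}(s_{\theta''}(\xi_j)-z_n)\big].\tag{8}$$

*Step 2: the case $n\ge1$.* All of group $n-1$ is in $U_t$. For each $i$, the convex combination
$$\frac1{1+\gamma}\Big(\sum_j\beta_jh_{n-1,i,j}+\gamma\tau_{n-1}\Big)$$
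therefore has expectation at most $z_n+\sigma$. By (6), it is pointwise at least
$$\frac{A_{n-1}(b)+\gamma T_{n-1}(b)}{1+\gamma}+\frac\gamma{1+\gamma}\psi_{n-1,i}-\rho.$$
The first term equals $z_n$ for $b=n$, and $z_n+\delta_n$ for $b>n$. For $b<n-1$ it equals $\theta^*$, and for $b=n-1$ it is at least $z_{n-1}+\gamma\varepsilon/2$. By Lemma 3 and $\delta_0=0$, both of these are at least $z_n+\gamma\varepsilon/4$. With $Y=\sigma+\rho$, we obtain
$$Y\ge\delta_nw_++\frac{\gamma\varepsilon}4w_-+\frac\gamma{1+\gamma}\mathrm E\psi_{n-1,i},\qquad i=0,1,2.$$
In particular $Y\ge0$, and
$$w\le\frac Y{\delta_n},\qquad w_-\le\frac{4Y}{\gamma\varepsilon},\qquad\mathrm E[\mathbf 1_{b=n}\bar\tau_n]\le\frac{2Y}\gamma,\qquad\mathrm E[\mathbf 1_{b>n}\bar\tau_n]\ge-\frac{2Y}\gamma.\tag{9}$$

A filler indexed by $j\in J$ has edge at most $z_n+\sigma$, and it equals $\tau_n$ outside block $n$. Since $T_n(b)\ge z_n$ for $b>n$, (9) gives
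$$\mathrm E\big[\mathbf 1_{b=n}(s_{\theta''}(\xi_j)-z_n)\big]\le\sigma-\mathrm E[\mathbf 1_{b>n}\bar\tau_n]+2w_-\le\frac{11Y}{\gamma\varepsilon}.$$
Substituting in (8),
$$r'Y\le\Lambda+r\rho+k\kappa w,\qquad\text{where }r'=r-k_0\lambda-\frac{11k\lambda}{\gamma\varepsilon}.\tag{10}$$
Since $\lambda\le a/2$ and $k_0\ge4k/\varepsilon^2$, we have $r'\ge r-\frac34ak_0$. Also $r\ge a|U_t|\ge a(k_0+(n-1)k)$. It follows that
$$r'\ge r/4\qquad\text{and}\qquad r'\ge ak(n_0+n-1).$$
By (5), the second inequality gives $r'\delta_n\ge(1+\varepsilon)k\kappa$. Hence $k\kappa w\le r'Y/(1+\varepsilon)$ by (9), and (10) yields $\frac\varepsilon2r'Y\le\Lambda+r\rho$. Therefore
$$\frac Y{\delta_n}\le\frac2\varepsilon\left(\frac\Lambda{k\kappa}+\frac{4\rho}{\delta_n}\right)=O(\varepsilon^3),$$
using $k\kappa\ge\varepsilon^{-12}/2$ and $\rho/\delta_n\le\varepsilon^4/2$. By (9), $w=O(\varepsilon^3)$ and $e(\tau_n,\mathbf d_t)\le\theta'+2Y/\gamma+2w\le\theta'+O(\varepsilon^3)$. We also have $\sigma\le Y=O(\varepsilon^3)$.

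*Step 3: the case $n=0$.* Split the coordinates into $X=(b,\omega,\omega',\xi)$ and $X'=(\zeta,\chi,\pi)$. These are independent under $\mathbf p$, and each member of $U_t$ depends on only one of them. So they are independent under $\mathbf d_t$.

Replace the $X$-marginal of $\mathbf d_t$ by that of $\mathbf q$. The members of $U_t$ that depend on $X$ then have edge at most $z_0$, and the other edges do not change. The floor classifiers ensure $\theta_t\ge z_0$, so $\Theta_t$ does not increase. By Lemma 1, $D(\mathbf d_t^X\|\mathbf p^X)\le D(\mathbf q^X\|\mathbf p^X)$.

Let $\mathbf u$ be uniform on the values of $X$. Since $\mathbf p^X$ is proportional to $W$, the last inequality implies
$$\mathrm E\ln W\ge\mathrm E_{\mathbf q}\ln W-D(\mathbf q^X\|\mathbf u).$$
Here $D(\mathbf q^X\|\mathbf u)=\ln(B+2)+3K\ln\frac2{1-\theta''}=O(\varepsilon^{-2})$. With $v=\Pr[b=0,\ \tau_0=-1]$, we get
$$(1-w)\ln W_1+v\ln W_2\ge\ln W_1+\frac{1-\theta'}2\ln W_2-O(\varepsilon^{-2}).$$
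By the choice of $W_1$ and $W_2$, this gives $w=O(\varepsilon^3)$ and $v\ge(1-\theta')/2-O(\varepsilon^3)$. Hence $e(\tau_0,\mathbf d_t)\le1-2v\le\theta'+O(\varepsilon^3)$. If no classifier is missing, then $r\ge ak_0$, and (8) gives $\sigma\le2\Lambda/(ak_0)=O(\varepsilon^3)$.

*Step 4: the lower bound on the trigger's edge.* Suppose no classifier is missing. In both cases we have shown that $w$ and $\sigma$ are at most $O(\varepsilon^3)$. By (6) with $i=0$,
$$z_n+\sigma\ge\mathrm E\phi_{n,0}-\rho=z_n+\gamma\big(\theta'-e(\tau_n,\mathbf d_t)\big)+O(w)-\rho.$$
This proves $e(\tau_n,\mathbf d_t)\ge\theta'-O(\varepsilon^3)$. □

*Proof. (Of Theorem 2)* We show that no final classifier, and no negation of one, is selected before all groups have been selected in full.

First consider the rounds before the floor is complete. Assume inductively that $U_t$ consists of floor classifiers and negations of selected floor classifiers. If the $i$-th floor classifier is unselected, then $\pi_i$ is uniform under $\mathbf d_t$, so its edge is at least $1-2/M_0$. Its negation thus has negative edge.

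The coordinates other than $\chi$ and $\pi$ still have their distribution under $\mathbf p$. Each member of $\mathcal H$ other than the floor classifiers and their negations is a nonconstant function of $b,\omega,\omega'$ and at most one coordinate of $\xi$ or $\zeta$. It therefore equals $-1$ with probability at least $1/((B+2)M^3W_1W_2)=2/M_0$, and has edge at most $1-4/M_0$. So the inductive assumption persists until the floor is complete, and then the algorithm is in phase $0$.

Now suppose the algorithm is in phase $n$. On block $n$, neither $W$ nor any member of $U_t$ depends on $\omega'$. So $\omega'$ is uniform under $\mathbf d_t$ given $b=n$. On this block, the final classifiers and the members of later groups are functions of $\omega'$ with mean $\theta^*$. By Lemma 6 their edges are $\theta^*+O(\varepsilon^3)$, and their negations have negative edges.

Similarly, a missing classifier is at least $s_{\theta''}(v)$ on block $n$, where $v$ is a coordinate on which no member of $U_t$ depends in that block. Its edge is therefore at least $\theta''-O(\varepsilon^3)$, and its negation has negative edge.

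The differences $\theta''-\theta'$ and $\theta'-\theta^*$ equal $1/n_0$, which dominates $O(\varepsilon^3)$. If some classifier is missing, then by Lemma 6 its edge exceeds those of $\tau_n$, the later groups and the final classifiers. The algorithm then stays in phase $n$. If none is missing, the edge of $\tau_n$ exceeds those of the later groups and the final classifiers. The algorithm then either stays in phase $n$, or selects $\tau_n$ and completes group $n$. In the second case it enters phase $n+1$ if $n<B$.

This proves the claim. The groups contain more than $Bk$ distinct classifiers, so Lemma 5 gives $\mu(\boldsymbol\alpha_t)<\theta^*-\varepsilon$ for all $t\le Bk$.

The number of examples is at most $(B+2)M^{3+k+3K+k_0}M_0^PW_1W_2$. Its logarithm is at most $C_2k/\varepsilon^3$ for a constant $C_2$. Take $k=\lfloor\varepsilon^3(\ln m)/C_2\rfloor$, which is at least $\varepsilon^{-14}$ when $\ln m\ge\varepsilon^{-18}$. Then there are at most $m$ examples, and $Bk=\Omega(\varepsilon\exp(c/\varepsilon)\ln m)$. The only property of the radii that we used is $r_t\ge at$. □

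In these instances, the maximum margin is attained by a vote of $P$ classifiers, a number independent of $m$ and $\varepsilon$. So a very sparse optimal classifier does not prevent slow convergence.

Together, the two theorems give the rate in $t$ with its exact constant. Let $G(m,t)$ be the supremum of $\theta^*-\mu(\boldsymbol\alpha_t)$ over all runs on instances with at most $m$ examples and maximum margin $\theta^*$.

**Corollary 1.** *Fix $\nu$ and a rational $\theta^*\in(0,1)$. As $t/\ln m\to\infty$,*
$$G(m,t)\le\frac{c+o(1)}{\ln(t/\ln m)}.$$
*If also $\ln m\ge(\ln t)^{19}$, then equality holds, even if only maximum edge selections are allowed.*

*Proof.* Put $L=\ln(t/\ln m)$ and fix $0<\delta<1$. For large $L$, Theorem 1 applies to round $t$ with $\varepsilon=(1+\delta)c/L$. For $\varepsilon=(1-\delta)c/L$ and large $L$, we have $C\varepsilon\exp(c/\varepsilon)\ge\exp(L)$ and $\varepsilon^{-18}\le(\ln t)^{19}$, so Theorem 2 applies. □

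## 5 OTHER REGULARIZATION SCHEDULES

The slow rate comes from step 2. Lemma 2 guarantees progress proportional to $1/r_t$, and $\sum_t1/r_t$ diverges only logarithmically when $r_t$ grows linearly. The same lemma gives a bound for any schedule.

**Theorem 3.** *Replace step 2 by any positive nondecreasing sequence of radii. Then for $1\le s<t$,*
$$\theta^*-g_t\le\frac{\ln m}{r_s}+\left(\sum_{i=s}^{t-1}\frac1{2r_i+1}\right)^{-1}.$$

*Proof.* For $s\le i\le t$, put $v_i=\theta^*-g_i-(\ln m)/r_s$. This sequence is nonincreasing, and $v_i\le\theta^*-\theta_i\le1$ by Lemma 1. We may assume $v_t>0$. Lemma 2 with $x=\theta^*-v_{i+1}$, together with (1), gives $v_i\ge v_{i+1}+v_{i+1}^2/(2r_i)$. Hence
$$\frac1{v_{i+1}}-\frac1{v_i}\ge\frac1{2r_i+v_{i+1}}\ge\frac1{2r_i+1}.$$
Summing over $i$ completes the proof. □

For $r_t=\sqrt{t\ln m}$, $t\ge2$ and $s=\lceil t/2\rceil$, the bound is at most $11\sqrt{(\ln m)/t}$. This one change therefore gives the usual $O(\varepsilon^{-2}\ln m)$ rounds, without knowledge of $\varepsilon$ or $\theta^*$. We do not claim this schedule as new: it is the standard one for conditional gradient methods with decreasing smoothing (Argyriou et al., 2014; Yurtsever et al., 2018).

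More generally, let $r_t=t^\beta$ with $\beta>0$. If $\beta<1$, Theorem 3 gives a number of rounds polynomial in $\ln m$ and $1/\varepsilon$. If $\beta\ge1$, Theorem 2, applied with $\nu$ small enough that $a\le1$, shows that no such bound exists. Linear growth is thus exactly the threshold among power schedules.

## 6 CONCLUSION

We have replaced the asymptotic guarantee of Xi et al. (2009) for AdaBoost+$L_1$ by an explicit bound that is independent of the weak classifier set (Theorem 1). Its exponential factor, including the constant in the exponent, cannot be improved even for a maximum edge weak learner (Theorem 2). The shrinkage parameter $\nu$ scales this exponent, but no fixed value of $\nu$ removes it.

The two bounds differ by a power of $1/\varepsilon$, and we have not optimized the condition $\ln m\ge\varepsilon^{-18}$. The hard instances are large and artificial. The worst-case rate on small samples, or for structured classes such as decision stumps, may be much better.

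## APPENDIX: THE ROUNDING LEMMA

*Proof. (Of Lemma 4)* Put $L=\lceil\log_2(1/\rho)\rceil=O(1/\varepsilon)$, $Q=\lceil8L/(1-\theta^*)\rceil$ and $K=QL$.

We first show that any $f:[M]\to[-1,1]$ with mean $z\in\Gamma$ is within $2/Q$ of an average $\hat f$ of $Q$ binary functions, each of mean $z$. The numbers $Q(1+f(v))/2$ sum to $QS$, where $S=M(1+z)/2$ is an integer. Round each of them up or down to an integer $n(v)\in\{0,\dots,Q\}$, preserving the sum.

Form a list in which each $v$ occupies $n(v)$ consecutive positions, and deal its entries cyclically into $Q$ sets. Each set receives $S$ distinct elements, and $v$ lies in exactly $n(v)$ sets. The $\pm1$ indicators of these sets have mean $z$, and their average $\hat f(v)=2n(v)/Q-1$ is within $2/Q$ of $f(v)$.

Now put $f_1=\phi$ and $f_{l+1}=2f_l-\hat f_l$ for $l<L$. Each $f_l$ has mean $z$, and $|f_{l+1}-f_l|\le2/Q$. Thus $|f_l|\le(1+\theta^*)/2+2L/Q\le1$, and the recursion is well defined. Unrolling it,
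$$\phi=\sum_{l=1}^{L-1}2^{-l}\hat f_l+2^{1-L}f_L.$$
Replacing $f_L$ by $\hat f_L$ changes the right side by at most $2^{1-L}\cdot2/Q\le\rho$. The result is a convex combination of $K$ binary functions of mean $z$, with weights that do not depend on $\phi$. □
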